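# Exact Gradient Complexity of Computing All Effective Solutions of Quadratic Interval-Valued Multiobjective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article determines, to leading order, how many gradient evaluations are needed to compute the whole effective solution set, or only the Pareto front, of an interval-valued multiobjective optimization problem (IVMOP, in short). The problem has $m$ objectives whose $p=2m$ endpoint functions are quadratics with Hessian spectra in $[\mu,L]$, where $0<\mu<L$. For fixed $m,\mu,L$, unrestricted dimension, exact arithmetic and accuracy $\varepsilon\to0$, the worst-case numbers are $(c_*+o(1))\log^p(1/\varepsilon)$ for the set and $(2^{-p}c_*+o(1))\log^p(1/\varepsilon)$ for the front. The constant $c_*$ is an explicit multiple of a Monge–Ampère capacity of the simplex of weights. It has order $\sqrt\kappa(\log\kappa)^{p-1}$ for $\kappa=L/\mu\ge2$, and for $m=1$ it is given by complete elliptic integrals. A deterministic Hestenes–Stiefel method with greedy restarts attains both bounds, and no randomized algorithm improves either constant. The same law holds for $p\ge2$ real-valued quadratic objectives.

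**Keywords:** Hestenes–Stiefel method; interval-valued optimization; multiobjective optimization; oracle complexity; Monge–Ampère capacity

**MSC:** 90C29; 65G40; 65F10; 90C60; 32U20

## 1. Introduction

A multiobjective optimization problem (MOP, in short) usually has a continuum of optimal trade-offs (see, [1]). When imprecise data turn the objective values into intervals, one obtains an IVMOP, whose solutions are defined by comparing endpoints (see, [2,3]). In either setting, a decision maker needs the whole set of solutions, or at least the front of their objective values.

The conjugate gradient method of Hestenes and Stiefel (HS, in short) [4] was carried over to MOPs by Lucambio Pérez and Prudente [5]. Pandey et al. [6] and Mondal et al. [7] proposed versions for IVMOPs, and quadratic problems were treated in [8,9]. These algorithms search for one solution at a time. To approximate the solution set, Pandey et al. [6] run their HS-type algorithm from 100 random points. This raises the question studied here: what does the whole set cost, if the runs may share everything they learn?

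For a single quadratic with condition number $\kappa$, the HS method reaches accuracy $\varepsilon$ within $(1+o(1))\gamma^{-1}\log(1/\varepsilon)$ steps (see, [10]), where
$$\gamma:=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
The order $\sqrt\kappa\log(1/\varepsilon)$ is optimal for deterministic algorithms [11] and for randomized ones (see, [12,13]). Sampaio [14] gave lower bounds for reaching one critical point of an MOP. The whole solution set of a quadratic problem is the solution manifold of a parametric linear system. For such systems there are greedy reduced basis methods [15], Krylov recycling [16], warm-started solvers [17,18] and reduced Krylov bases [19,20]. Their optimality theory concerns the dimension of the approximating subspace. We know of no published result that determines the total number of evaluations.

For strongly convex quadratic IVMOPs with $p$ endpoint functions, fixed spectral bounds and unrestricted dimension, we prove that as $\varepsilon\to0$,
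$$N_{\rm set}(\varepsilon)\sim c_*\log^p\frac1\varepsilon,\qquad N_{\rm front}(\varepsilon)\sim\frac{c_*}{2^p}\log^p\frac1\varepsilon,\qquad c_*:=\frac{\operatorname{Cap}}{(2\pi)^{p-1}\,p!\,\gamma}.\tag{1}$$
Here $N_{\rm set}$ and $N_{\rm front}$ are the least worst-case numbers of gradient evaluations, and $\operatorname{Cap}$ is the capacity in Definition 3.

The proof has three parts. Firstly, we bound the cost of a restarted HS method by a logarithmic volume of the solution set. Secondly, we find the largest possible volume from the spectral bounds alone, and show that it is approached although the Hessians are constrained to be real and symmetric. Thirdly, we show that this volume limits every randomized algorithm, even one that reports only objective values and no solution vectors.

Several ideas are borrowed. The algorithm combines the greedy rule of [15] with warm starts as in [17,18]. The width asymptotics are due to Zakharyuta and Nivoche, and we use the form proved by Bandtlow and Nivoche [21]. The integral representation in Lemma 6 is an instance of Martineau–Aizenberg duality (see, [22]). The use of Gaussian matrices in query lower bounds comes from [12,23].

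Section 2 fixes the model and the capacity. Section 3 presents the algorithm and its analysis, and Section 4 proves the matching lower bound. Section 5 evaluates the constant in examples, and Section 6 concludes.

## 2. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and $\mathbf 1:=(1,\dots,1)$. We write $\langle\lambda,z\rangle:=\sum_i\lambda_iz_i$, without conjugation for complex vectors. The numbers $p\ge2$ and $0<\mu<L$ are fixed, $\nu:=p-1$ and $\kappa:=L/\mu$. Constants and asymptotic statements may depend on $p,\mu,L$, but never on the dimension.

We consider functions on $\mathbb R^n$ of the form
$$f_i(u)=\tfrac12\langle u,A_iu\rangle-\langle b_i,u\rangle+c_i,\qquad \mu I\preceq A_i\preceq LI,\quad\|b_i\|\le1\qquad(1\le i\le p).\tag{2}$$

**Definition 1.** *The symbol $\mathcal Q$ denotes either of the following classes, in all dimensions $n$.*

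*(i) The interval-valued class. Here $p=2m$, $f_{2k-1}\le f_{2k}$ on $\mathbb R^n$, and the problem is*
$$\text{(IVMOP)}\qquad\text{Minimize }(\mathcal H_1(u),\dots,\mathcal H_m(u)),\qquad\mathcal H_k:=[f_{2k-1},f_{2k}].$$
*We put $Z:=\{z\in[\mu,L]^p:z_{2k-1}\le z_{2k}\text{ for all }k\}$.*

*(ii) The real-valued class. Here $(f_1,\dots,f_p)$ is minimized, and $Z:=[\mu,L]^p$.*

In case (i) we necessarily have $A_{2k-1}\preceq A_{2k}$. Hence, in both cases,
$$(v^*A_1v,\dots,v^*A_pv)\in Z\quad\text{for every unit vector }v\in\mathbb C^n.\tag{3}$$

Let $\Delta:=\{\lambda\in\mathbb R^p_+:\langle\lambda,\mathbf 1\rangle=1\}$. Define $f_\lambda:=\sum_i\lambda_if_i$, define $A_\lambda$ and $b_\lambda$ likewise, and put
$$u(\lambda):=A_\lambda^{-1}b_\lambda,\qquad\varphi(\lambda):=f_\lambda(u(\lambda)),\qquad\mathcal E:=u(\Delta).$$
As in [6], a point is an *effective* (efficient) solution if no point improves one of the $f_i$ without worsening another. Such a point has no common descent direction, so it lies in $\mathcal E$ by Gordan's theorem. Conversely, $u(\lambda)$ is effective because it is the unique minimizer of $f_\lambda$. Thus $\mathcal E$ is the effective solution set.

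The Pareto front is the set of minimal points of $\{v\in\mathbb R^p:\langle\lambda,v\rangle\ge\varphi(\lambda)\text{ for all }\lambda\in\Delta\}$. Approximating this region within $\varepsilon$, in the Hausdorff distance of the maximum norm, is equivalent to approximating $\varphi$ uniformly within $\varepsilon$.

**Definition 2.** *An evaluation at $u$ returns all $f_i(u)$ and all $\nabla f_i(u)$. An algorithm knows $n,p,\mu,L,\varepsilon$, chooses its evaluation points adaptively and measurably, and may use random numbers. Arithmetic is exact, and only evaluations are counted.*

*Let $N_{\rm set}(\varepsilon)$ be the least $N$ for which, in every dimension, some algorithm uses at most $N$ evaluations and, for each problem in $\mathcal Q$, returns with probability at least $2/3$ a finite set within Hausdorff distance $\varepsilon$ of $\mathcal E$. Define $N_{\rm front}(\varepsilon)$ in the same way, the output being a function $\hat\varphi$ with $\sup_\Delta|\hat\varphi-\varphi|\le\varepsilon$.*

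An evaluation determines every generalized Hukuhara directional derivative at $u$ (see, [3]). Lower bounds in this model therefore also apply to methods that use only those derivatives and objective values.

Let $\operatorname{vol}(x_1,\dots,x_d):=\|x_1\wedge\dots\wedge x_d\|$, with the value $1$ for $d=0$. It equals the product of the distances from each $x_j$ to the span of its predecessors.

**Lemma 1.** *Suppose that $\|x_j-v_j\|\le\eta$ for $j\le d$, and that $\operatorname{vol}(x_j:j\in J)\le\Gamma\eta^{|J|}$ for every $J\subseteq\{1,\dots,d\}$. Then $\operatorname{vol}(v_1,\dots,v_d)\le\Gamma(2\eta)^d$.*

**Proof.** Expand the exterior product of the vectors $x_j+(v_j-x_j)$. Each of the $2^d$ terms has norm at most $\Gamma\eta^d$. □

For a compact subset $X$ of an open set $D\subset\mathbb C^\nu$, the Monge–Ampère capacity is
$$C(X,D):=\sup\Big\{\int_X(dd^cv)^\nu:\ v\text{ plurisubharmonic on }D,\ -1\le v\le0\Big\},\qquad dd^c=2i\partial\bar\partial.$$
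It is finite, biholomorphically invariant, subadditive in $X$ and nonincreasing in $D$ (see, [24]).

A domain is *strictly hyperconvex* if it equals $\{\varrho<0\}$ for a continuous plurisubharmonic exhaustion function $\varrho:D'\to(-\infty,1)$ of a bounded domain $D'$. Let $\rho_j(X,D)$ be the Kolmogorov width of the unit ball of $H^\infty(D)$, in the supremum norm on $X$, with respect to subspaces of dimension less than $j$.

The following result is Theorem 1.1 of [21].

**Theorem 1.** *If $D\subset\mathbb C^\nu$ is strictly hyperconvex and $X\subset D$ is compact and nonpluripolar, then*
$$\lim_{j\to\infty}\frac{-\log\rho_j(X,D)}{j^{1/\nu}}=2\pi\Big(\frac{\nu!}{C(X,D)}\Big)^{1/\nu}.$$

We identify $\Pi:=\{\lambda\in\mathbb C^p:\langle\lambda,\mathbf 1\rangle=1\}$ with $\mathbb C^\nu$. The simplex $\Delta$ is nonpluripolar, since it contains an open subset of $\mathbb R^\nu$. For $0<\delta<\mu$, put
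$$\Omega:=\{\lambda\in\Pi:\langle\lambda,z\rangle\ne0\text{ for all }z\in Z\},\qquad Z_\delta:=\{z\in\mathbb C^p:\operatorname{dist}(z,Z)\le\delta\},$$
$$D_\delta:=\{\lambda\in\Pi:\langle\lambda,z\rangle\ne0\text{ for all }z\in Z_\delta\}=\Big\{\lambda\in\Pi:\min_{z\in Z}|\langle\lambda,z\rangle|>\delta\|\lambda\|\Big\}.$$

**Lemma 2.** *Each $D_\delta$ is a strictly hyperconvex domain containing $\Delta$. Moreover, $\overline{D_\delta}\subset D_{\delta'}$ for $\delta'<\delta$, and $\bigcup_\delta D_\delta=\Omega$.*

**Proof.** The inclusions follow from the second formula for $D_\delta$. Taking $z=\mu\mathbf 1$ shows that $D_\delta$ is bounded.

For $\lambda\in D_\delta$, the compact convex set $\langle\lambda,Z_\delta\rangle\subset\mathbb C$ misses $0$. Hence $D_\delta$ is the image of the convex cone $\{\lambda\in\mathbb C^p:\operatorname{Re}\langle\lambda,z\rangle>0\text{ on }Z_\delta\}$ under $\lambda\mapsto\lambda/\langle\lambda,\mathbf 1\rangle$. It is therefore connected.

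Finally, $\varrho(\lambda):=\max_{z\in Z}\log(\delta\|\lambda\|/|\langle\lambda,z\rangle|)$ is continuous and plurisubharmonic on $\Omega$. It exhausts $D_{\delta/e}=\{\varrho<1\}$, and $D_\delta=\{\varrho<0\}$. □

**Definition 3.** *The capacity of the class $\mathcal Q$ is $\operatorname{Cap}:=\lim_{\delta\downarrow0}C(\Delta,D_\delta)$. It depends only on $p$, $\kappa$ and the choice of class.*

**Lemma 3.** *There is a constant $C_p$, depending only on $p$, such that*
$$\Big(\frac{2\log\kappa}{\nu\pi}\Big)^\nu\le\operatorname{Cap}\le C_p(\log2\kappa)^\nu.$$

**Proof.** For $2\le i\le p$, the set $Z$ contains the segment from $\mu\mathbf 1$ to the vector whose first $i-1$ entries are $\mu$ and whose other entries are $L$. Hence $1+(\kappa-1)(\lambda_i+\dots+\lambda_p)$ avoids $(-\infty,0]$ on $\Omega$. The principal logarithms $\xi_2,\dots,\xi_p$ of these functions are holomorphic coordinates on $\Omega$.

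The function $v:=(\nu\pi)^{-1}\sum_i|\operatorname{Im}\xi_i|-1$ is plurisubharmonic, with values in $[-1,0)$. In these coordinates, $(dd^cv)^\nu$ is $\nu!\,(2/(\nu\pi))^\nu$ times Lebesgue measure on $\mathbb R^\nu$. The set $\Delta$ becomes $\{\log\kappa\ge\xi_2\ge\dots\ge\xi_p\ge0\}$, of volume $(\log\kappa)^\nu/\nu!$. This proves the lower bound.

On the part of $\Delta$ where $\lambda_j$ is the largest weight, use the coordinates $t_i=\lambda_i/\lambda_j\in[0,1]$, $i\ne j$. For $x\in[0,1]^\nu$, consider the polydisc
$$|t_i-x_i|\le\tfrac12\Big(x_i+\frac1{\nu\kappa}\Big)\qquad(i\ne j).$$
With $t_j=x_j=1$, its points satisfy $|\langle t-x,z\rangle|\le\frac12\langle x,z\rangle$ for all $z\in Z$. So it corresponds to a compact subset of $\Omega$.

The cube $[0,1]^\nu$ is covered by $O_p((\log2\kappa)^\nu)$ concentric polydiscs of half these radii. The capacity of each smaller polydisc in the larger one depends only on $\nu$. Monotonicity and subadditivity give the upper bound. □

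We use the abbreviations
$$a_\delta:=2\pi\Big(\frac{\nu!}{C(\Delta,D_\delta)}\Big)^{1/\nu},\qquad a:=2\pi\Big(\frac{\nu!}{\operatorname{Cap}}\Big)^{1/\nu},\qquad\Lambda(d):=\frac\nu p\,a\,d^{p/\nu}.$$
Then $a_\delta\uparrow a$ as $\delta\downarrow0$, and the constant in (1) is $c_*=1/(\gamma p\,a^\nu)$.

## 3. HS-Type Conjugate Direction Method for the Effective Solution Set

In this section, we present the algorithm and prove the upper bounds in (1).

---

**Algorithm 1** HS Method with Greedy Restarts

1. Choose $\varepsilon>0$ and $R>1$. Set $\eta:=\varepsilon/(4\kappa R)$, $V_0:=\{0\}$ and $j:=0$. Evaluate at $0$.
2. For $\lambda\in\Delta$, let $\hat u(\lambda)$ minimize $f_\lambda$ on $V_j$. If $\|\nabla f_\lambda(\hat u(\lambda))\|\le\mu\varepsilon$ for all $\lambda\in\Delta$, return $\hat u$ and $\hat\varphi(\lambda):=f_\lambda(\hat u(\lambda))$.
3. Otherwise, set $j:=j+1$ and choose a weight $\lambda=\lambda^j$ that violates this test.
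4. Start from $x_0:=\hat u(\lambda)$. With $g_s:=\nabla f_\lambda(x_s)$ and $w_0:=-g_0$, iterate
$$x_{s+1}:=x_s-\frac{\langle g_s,w_s\rangle}{\langle w_s,A_\lambda w_s\rangle}w_s,\qquad w_{s+1}:=-g_{s+1}+\frac{\langle g_{s+1},g_{s+1}-g_s\rangle}{\langle w_s,g_{s+1}-g_s\rangle}w_s$$
until $\|g_s\|\le\mu\eta$.
5. Call the last iterate $v_j$, set $V_j:=V_{j-1}+\mathbb Rv_j$, and go to Step 2.

---

Each HS step costs one evaluation, at $w_s$, which yields every product $A_iw_s$. All products $A_iv_j$ are linear combinations of these. Steps 2 and 3 therefore need no evaluations.

For a problem in $\mathcal Q$, define
$$\Phi(\eta):=\sup\Big\{\log\frac{\operatorname{vol}(u(\lambda^1),\dots,u(\lambda^d))}{\eta^d}:\ d\ge0,\ \lambda^j\in\Delta\Big\}\in[0,\infty).$$

**Theorem 2.** *For every problem in $\mathcal Q$, Algorithm 1 stops with $\dim V_j\le\Phi(\eta)/\log R$, after at most*
$$1+\frac{\Phi(\eta)}\gamma\Big(1+\frac{\gamma+\log8\kappa}{\log R}\Big)$$
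*evaluations. Its output satisfies $\|\hat u(\lambda)-u(\lambda)\|\le\varepsilon$ and $0\le\hat\varphi(\lambda)-\varphi(\lambda)\le\mu\varepsilon^2/2$ on $\Delta$.*

**Proof.** The error bounds follow from the stopping test and strong convexity.

Consider the $j$-th run. Write $\lambda=\lambda^j$, $\|x\|_\lambda^2:=\langle x,A_\lambda x\rangle$ and $\sigma_j:=\operatorname{dist}(u(\lambda),V_{j-1})$. The point $x_0$ is the $\|\cdot\|_\lambda$-projection of $u(\lambda)$ onto $V_{j-1}$, so $\|x_0-u(\lambda)\|_\lambda\le\sqrt L\,\sigma_j$. Thus $\mu\varepsilon<\|g_0\|\le L\sigma_j$, which gives
$$\ell_j:=\log\frac{\sigma_j}{4\eta}>\log R.$$

The classical estimate $\|x_s-u(\lambda)\|_\lambda\le2e^{-\gamma s}\|x_0-u(\lambda)\|_\lambda$ (see, [10]) yields $\|g_s\|\le2L\sigma_je^{-\gamma s}$. Hence the run has at most $1+(\ell_j+\log8\kappa)/\gamma$ steps.

At its end, $\|v_j-u(\lambda^j)\|\le\eta$, and so $\operatorname{dist}(v_j,V_{j-1})\ge\sigma_j/2$. After $d$ runs, Lemma 1 gives
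$$\prod_{j\le d}\frac{\sigma_j}2\le\operatorname{vol}(v_1,\dots,v_d)\le e^{\Phi(\eta)}(2\eta)^d.$$
Therefore $d\log R\le\sum_{j\le d}\ell_j\le\Phi(\eta)$. Summing the lengths of the runs completes the proof. □

To estimate $\Phi$, we pass from widths to determinants. Let $\Theta_d(\delta)$ be the supremum of $|\det(h_r(\lambda^j))_{r,j\le d}|$ over all $h_r$ in the unit ball of $H^\infty(D_\delta)$ and all $\lambda^j\in\Delta$. Put $\Theta_0(\delta):=1$.

**Lemma 4.** *For fixed $\delta\in(0,\mu)$, we have $\log\Theta_d(\delta)=-(1+o(1))\frac\nu p\,a_\delta\,d^{p/\nu}$ as $d\to\infty$.*

**Proof.** Write $\rho_d=\rho_d(\Delta,D_\delta)$. By Theorem 1 and summation, it suffices to prove
$$\rho_d\,\Theta_{d-1}\le\Theta_d\le d^2\rho_d\,\Theta_{d-1}.$$

Take $d-1$ functions and nodes with nonzero determinant, and let $\mathcal I$ be the associated interpolation operator. Adjoining a function $h$ and a node $\lambda$ multiplies the determinant by $(h-\mathcal Ih)(\lambda)$. Since $\mathcal I$ has rank $d-1$, the supremum of the modulus of this factor is at least $\rho_d$. This gives the first inequality.

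Now let $Y=(h_r(\lambda^j))_{r,j\le d}$ be nonsingular, and let $\rho>\rho_d$. The entries of $Y$ are within $\rho$ of those of a singular matrix, so $\|Y^{-1}\|\ge1/(d\rho)$. Cramer's rule gives $\|Y^{-1}\|\le d\,\Theta_{d-1}/|\det Y|$. The second inequality follows. □

**Lemma 5.** *For every $\zeta\in(0,1)$ there is $C_\zeta$ such that, for all problems in $\mathcal Q$, all $d$ and all $\lambda^j\in\Delta$,*
$$\log\operatorname{vol}(u(\lambda^1),\dots,u(\lambda^d))\le-(1-\zeta)\Lambda(d)+C_\zeta.$$

**Proof.** Choose $\delta$ with $a_\delta>(1-\zeta)a$. For $\lambda\in D_\delta$, relation (3) gives $|v^*A_\lambda v|\ge\delta\|\lambda\|$ for all unit vectors $v$. Also $\|b_\lambda\|\le\sqrt p\,\|\lambda\|$. Hence $u(\lambda)$ extends holomorphically to $D_\delta$, with norm at most $\sqrt p/\delta$.

A nonzero volume equals $|\det(\langle e_r,u(\lambda^j)\rangle)|$, where $e_1,\dots,e_d$ is an orthonormal basis of the span. It is therefore at most $(\sqrt p/\delta)^d\Theta_d(\delta)$, and Lemma 4 applies. □

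**Theorem 3.** *Let $R=\log(1/\varepsilon)$ and $\varepsilon\to0$. Uniformly on $\mathcal Q$, Algorithm 1 uses at most $(c_*+o(1))\log^p(1/\varepsilon)$ evaluations, and its final subspace has dimension $o(\log^p(1/\varepsilon))$.*

**Proof.** Put $k=\log(1/\eta)$, so that $k\sim\log(1/\varepsilon)$. By Lemma 5,
$$\Phi(\eta)\le C_\zeta+\max_{x\ge0}\{xk-(1-\zeta)\Lambda(x)\}=C_\zeta+\frac{k^p}{p\,(1-\zeta)^\nu a^\nu}.$$
Since $\zeta$ is arbitrary, Theorem 2 gives both claims. □

## 4. Optimality of the Method

We first show that the simplest solution maps, $\lambda\mapsto1/\langle\lambda,z\rangle$, already produce the largest determinants if $z$ may be slightly complex.

**Lemma 6.** *Fix $\delta\in(0,\mu)$. For every $d$ there are $\lambda^1,\dots,\lambda^d\in\Delta$ and $z^1,\dots,z^d\in Z_\delta$ such that, as $d\to\infty$,*
$$\log\Big|\det\Big(\frac1{\langle\lambda^j,z^r\rangle}\Big)_{r,j\le d}\Big|\ge-(1+o(1))\Lambda(d).$$

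**Proof.** Put $\delta'=\delta/4$. Choose a smoothly bounded domain $D'$ with $\overline{D_{2\delta'}}\subset D'\Subset D_{\delta'}$.

For $\xi\in\partial D'$ there is $z\in Z_{2\delta'}$ with $\langle\xi,z\rangle=0$. For $\xi'\in\Pi$ near $\xi$, the vector $z-\langle\xi',z\rangle\mathbf 1$ lies in $Z_{3\delta'}$ and is annihilated by $\xi'$. Since $Z_{3\delta'}$ is convex, a partition of unity yields a smooth map $z:\partial D'\to Z_{3\delta'}$ with $\langle\xi,z(\xi)\rangle=0$.

For $\lambda\in\Delta$, we then have
$$\sum_{i\le\nu}(\lambda_i-\xi_i)\big(z_i(\xi)-z_p(\xi)\big)=\langle\lambda,z(\xi)\rangle,\qquad\operatorname{Re}\langle\lambda,z(\xi)\rangle\ge\mu-3\delta'>\delta'.$$
So the Cauchy–Fantappiè formula (see, [25], Chapter IV) applies. It gives a finite complex measure $\mathfrak m$ on $\partial D'$, independent of $h$ and $\lambda$, such that
$$h(\lambda)=\int_{\partial D'}\frac{h(\xi)\,d\mathfrak m(\xi)}{\langle\lambda,z(\xi)\rangle^\nu}\qquad(h\in H^\infty(D_{\delta'}),\ \lambda\in\Delta).$$
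By the residue theorem,
$$\frac1{\langle\lambda,z(\xi)\rangle^\nu}=\frac1{2\pi i}\oint_{|s|=\delta'/\sqrt p}\frac{s^{-\nu}\,ds}{\langle\lambda,z(\xi)-s\mathbf 1\rangle},$$
and here $z(\xi)-s\mathbf 1\in Z_\delta$.

Thus every $h$ in the unit ball of $H^\infty(D_{\delta'})$ equals $\int_{Z_\delta}\langle\lambda,z\rangle^{-1}d\mathfrak m_h(z)$ on $\Delta$, where the total variation of $\mathfrak m_h$ is at most a constant $C$ independent of $h$. By multilinearity, $\Theta_d(\delta')$ is at most $C^d$ times the largest modulus of a determinant of the stated form. Lemma 4 and $a_{\delta'}\le a$ complete the proof. □

We now construct the hard problems. Fix $q\in(0,e^{-\gamma})$. Since $(1+q)^2/(1-q)^2<\kappa$, there are $\alpha,\chi>0$ with
$$[\alpha(1-q)^2,\alpha(1+q)^2]\subset(\mu+\chi,L-\chi).$$
Let $G$ be a $K\times K$ matrix from the Gaussian orthogonal ensemble (GOE, in short), with variance $1/K$ off the diagonal and $2/K$ on it. Put
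$$M:=\alpha\big((1+q^2)I-qG\big).$$
Call $G$ *admissible* if the spectrum of $M$ lies in $[\mu+\chi,L-\chi]$. Since $\|G\|\to2$ in probability (see, [26]), the probability of admissibility tends to $1$ as $K\to\infty$.

For $d\le K$, let $E:\mathbb R^d\to\mathbb R^K$ be the coordinate inclusion, and let $b:=d^{-1/2}\mathbf 1\in\mathbb R^d$. Given diagonal matrices $S_i$ and $\theta>0$, let $\mathcal P(G)$ be the problem on $\mathbb R^d\times\mathbb R^K$ with
$$f_i(x,y):=\tfrac12\langle x,S_ix\rangle-\langle b,x\rangle+\theta\langle Ex,y\rangle+\tfrac12\langle y,My\rangle.\tag{4}$$
With $S_\lambda:=\sum_i\lambda_iS_i$, its solutions $u(\lambda)=(x(\lambda),y(\lambda))$ satisfy
$$\big(S_\lambda-\theta^2E^TM^{-1}E\big)x(\lambda)=b,\qquad My(\lambda)=-\theta Ex(\lambda).\tag{5}$$

The next lemma removes the complex nodes of Lemma 6 and absorbs the random term in (5) at the same time.

**Lemma 7.** *Let $\zeta\in(0,1)$. There is $d_0$ with the following property. For all $K\ge d\ge d_0$, one can choose $S_i$, $\theta$ and $\lambda^1,\dots,\lambda^d\in\Delta$, not depending on $G$, so that:*

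*(i) $\mathcal P(G)\in\mathcal Q$ for every admissible $G$;*

*(ii) conditionally on admissibility, with probability at least $0.9$,*
$$\log\operatorname{vol}(y(\lambda^1),\dots,y(\lambda^d))\ge-(1+\zeta)\Lambda(d).$$

**Proof.** Fix a real ball in $Z$ with centre $z^\circ$ and radius $2r_0$. Let $0<\tau<\tau_0$ be small constants, independent of $d$ and $K$, to be chosen below. Apply Lemma 6 with $\delta=r_0\tau^2$. Write
$$z^r=\bar z^r+e^r+ig^r,\qquad\bar z^r\in Z,\quad e^r,g^r\in\mathbb R^p,\quad\|e^r\|^2+\|g^r\|^2\le\delta^2.$$
For $t\in\mathbb C$, put $s=s(t):=t^2+\tau^2$ and
$$z^r(t):=(1-s)\bar z^r+sz^\circ+e^r+\frac t\tau g^r,\qquad\theta(t):=r_0s,\qquad S_i(t):=\operatorname{diag}\big(z^1_i(t),\dots,z^d_i(t)\big).$$
Then $z^r(i\tau)=z^r$ and $\theta(i\tau)=0$.

*Real parameters.* Take $\tau_0$ so small that $s\le1$ and $r_0s\le\chi$ for $t\in[-\tau_0,\tau_0]$. For such $t$,
$$\|e^r+(t/\tau)g^r\|\le\delta(1+t^2/\tau^2)=r_0s.$$
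By convexity, $Z$ contains the ball of radius $2r_0s$ about $(1-s)\bar z^r+sz^\circ$. Hence it contains the ball of radius $r_0s$ about $z^r(t)$.

For admissible $G$, the block diagonal part of each Hessian in (4) thus has spectrum in $[\mu+r_0s,L-r_0s]$. The off-diagonal part has norm $r_0s$. So (2) holds. In the interval-valued case we also have $S_{2k-1}\preceq S_{2k}$, and hence $f_{2k-1}\le f_{2k}$. This proves (i) for every $t\in[-\tau_0,\tau_0]$.

*Complex parameters.* For $|t|\le\tau_0$, both $\|z^r(t)-\bar z^r\|$ and $|\theta(t)|$ are $O(\tau_0^2)$, with constants depending only on $Z$. Decrease $\tau_0$ if necessary. For admissible $G$ and $\lambda\in\Delta$, the first matrix in (5) is then within $\mu/2$ of a real diagonal matrix that is $\succeq\mu I$. Therefore
$$\mathcal D(t,G):=\det[x(\lambda^1),\dots,x(\lambda^d)]$$
is holomorphic in $t$ and has modulus at most $(2/\mu)^d$. The function
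$$\psi(t):=\mathbb E\big[\log|\mathcal D(t,G)|\ \big|\ G\text{ admissible}\big]-d\log(2/\mu)$$
is subharmonic and nonpositive. Since $\mathcal D(i\tau,G)=d^{-d/2}\det(1/\langle\lambda^j,z^r\rangle)$, we have $\psi(i\tau)\ge-(1+o(1))\Lambda(d)$, uniformly in $K$.

*Choice of $t$.* In the upper half-disc of radius $\tau_0$, let $\varpi$ be the harmonic measure of the semicircle at $i\tau$. The two-constants theorem (see, [27]) gives
$$\psi(i\tau)\le(1-\varpi)\max_{[-\tau_0,\tau_0]}\psi.$$
Put $\zeta'=\zeta/20$. Since $\varpi\to0$ as $\tau\to0$, we can fix $\tau$ with $(1-\varpi)^{-1}<1+\zeta'$. For large $d$, there is then $t\in[-\tau_0,\tau_0]$ for which $X:=-\log|\mathcal D(t,G)|$ has conditional mean at most $(1+\zeta')\Lambda(d)$. We use this value of $t$.

Orthogonal projection does not increase volume. Hence (i) and Lemma 5 give $X\ge(1-\zeta')\Lambda(d)$ for all admissible $G$, once $d$ is large. By Markov's inequality, $X\le(1+19\zeta')\Lambda(d)$ with conditional probability at least $0.9$.

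Finally, (5) and $\theta\ge r_0\tau^2$ give $\operatorname{vol}(y(\lambda^1),\dots,y(\lambda^d))\ge(r_0\tau^2/L)^de^{-X}$. As $d=o(\Lambda(d))$, this proves (ii). □

An evaluation of (4) at $(x,y)$ can be computed from $Gy$. After its random numbers are fixed, an algorithm with at most $N\le K$ evaluations can therefore be simulated by exactly $N$ products $Gv_1,\dots,Gv_N$. Here the $v_s$ are orthonormal, and $v_s$ is determined by the earlier products. We extend the algorithm arbitrarily to inadmissible $G$, and put $Q:=[v_1,\dots,v_N]$.

We use the following standard fact (see, [23]). It follows by induction from the orthogonal invariance of $G$ and the independence of its entries.

**(G)** *Given $Gv_1,\dots,Gv_s$, the compression of $G$ to $\{v_1,\dots,v_s\}^\perp$ is a GOE matrix with the same entry variances as $G$.*

**Lemma 8.** *For every $\zeta>0$ there are $C_1,C_2$, depending only on $\zeta,q,\alpha,L$, with the following property. Let $1\le d\le N$ and $K\ge C_1N^2$. Outside an event of probability at most $0.05$, if $G$ is admissible, then*
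$$\log\operatorname{vol}(y_1,\dots,y_d)\le N\Big(\log\frac1q+\zeta\Big)+d\log(C_2\eta)$$
*for all $\eta>0$ and all $y_1,\dots,y_d$ with $My_j\in\operatorname{range}E$ and $\operatorname{dist}(y_j,\operatorname{range}Q)\le\eta$.*

**Proof.** Let $P_s$ be the projector onto $\operatorname{span}(v_1,\dots,v_s)$. Put
$$\mathcal K_s:=\operatorname{range}E+\operatorname{span}(v_1,\dots,v_s,Gv_1,\dots,Gv_{s-1}).$$
This space has dimension at most $3N$ and is known before the $s$-th product. By (G), the vector $h_s:=(I-P_{s-1})Gv_s$ is conditionally centred Gaussian, with covariance $(I-P_{s-1}+v_sv_s^T)/K$.

Write $h_s=r_s+\omega_s$ with $r_s\in\mathcal K_s$ and $\omega_s\perp\mathcal K_s$, and set $w_s:=\omega_s/\|\omega_s\|$. We have $\mathbb E\|r_s\|^2\le4N/K$. Moreover, $K\|\omega_s\|^2$ is conditionally chi-squared with $K-\dim\mathcal K_s$ degrees of freedom, so
$$\mathbb E(\|\omega_s\|-1)^2\le\mathbb E(\|\omega_s\|^2-1)^2\le\frac2K+\Big(\frac{3N}K\Big)^2\le\frac{5N}K.$$
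The matrix $\Xi$ with columns $h_s-w_s$ therefore satisfies $\mathbb E\|\Xi\|_F^2\le9N^2/K$. Let $\delta\in(0,1)$ and $C_1=180/\delta^2$. Then $\|\Xi\|_F\le\delta$ with probability at least $0.95$. We work on this event.

The matrix $W:=[w_1,\dots,w_N]$ has orthonormal columns, and $W^TE=0$. The matrix $T:=W^TQ$ is a strictly upper triangular contraction. The matrix $W^TGQ$ is upper triangular, with diagonal entries $\|\omega_s\|\ge1-\delta$.

Let $U$ be the strictly upper triangular part of $Q^TGQ$. Then $GQ=QU+W+\Xi$. For $s<t$, the symmetry of $G$ gives $U_{st}=\langle h_s,v_t\rangle$, while $T_{st}=\langle w_s,v_t\rangle$. Hence $\|U-T\|\le\delta$, and
$$\|W^TGQ-I-T^2\|\le2\delta.\tag{6}$$

Now define
$$B:=\alpha^{-1}(I-qT)^{-2}W^TMQ.$$
It is upper triangular with diagonal entries $-q\|\omega_s\|$, so $|\det B|\ge(q(1-\delta))^N$. Since
$$(1+q^2)T-q(I+T^2)=(I-qT)(T-qI),$$
inequality (6) shows that $B$ is within $\delta_1:=2\delta/(1-q)^2$ of $(T-qI)(I-qT)^{-1}$. The latter matrix is a contraction, because
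$$\|(I-qT)c\|^2-\|(T-qI)c\|^2=(1-q^2)(\|c\|^2-\|Tc\|^2)\ge0.$$
Thus $\|B\|\le1+\delta_1$.

Put $c_j:=Q^Ty_j$. Since $W^TMy_j=0$, we have
$$Bc_j=\alpha^{-1}(I-qT)^{-2}W^TM(Qc_j-y_j).$$
Hence $\|Bc_j\|\le C\eta$, where $C:=L/(\alpha(1-q)^2)>1$.

Take any linearly independent subfamily $(c_j)_{j\in J}$, and complete it by an orthonormal basis of its orthogonal complement. Hadamard's inequality for the images under $B$ gives
$$|\det B|\,\operatorname{vol}(c_j:j\in J)\le(C\eta)^{|J|}(1+\delta_1)^N.$$
This bound is trivial for dependent subfamilies. Lemma 1, applied to the vectors $Qc_j$ and $y_j$, now yields
$$\operatorname{vol}(y_1,\dots,y_d)\le\Big(\frac{1+\delta_1}{q(1-\delta)}\Big)^N(2C\eta)^d.$$
Choosing $\delta$ small in terms of $\zeta$ and $q$ completes the proof. □

The following theorem is the main result of the article.

**Theorem 4.** *Fix $p\ge2$, $0<\mu<L$ and either class $\mathcal Q$ of Definition 1. In the model of Definition 2,*
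$$\lim_{\varepsilon\to0}\frac{N_{\rm set}(\varepsilon)}{\log^p(1/\varepsilon)}=2^p\lim_{\varepsilon\to0}\frac{N_{\rm front}(\varepsilon)}{\log^p(1/\varepsilon)}=\frac{\operatorname{Cap}}{(2\pi)^{p-1}\,p!\,\gamma}=c_*.$$
*Both limits are attained by the deterministic Algorithm 1.*

**Proof.** *Upper bounds.* For the set, run Algorithm 1 with tolerance $\varepsilon/2$ and return a finite $\varepsilon/2$-net of $\hat u(\Delta)$. For the front, run it with tolerance $\sqrt{2\varepsilon/\mu}$. Theorems 2 and 3 give the required bounds.

*Lower bound for the front.* Put $k:=\frac12\log(1/\varepsilon)$. Suppose that, for some $c>0$, we have $N_{\rm front}(\varepsilon)\le N:=\lfloor ck^p\rfloor$ along a sequence $\varepsilon\to0$. We show that $c\ge c_*$.

Fix $q\in(0,e^{-\gamma})$ and $\zeta\in(0,1)$, and set
$$d:=\lfloor(k/a)^\nu\rfloor,\qquad K:=\lceil C_1N^2\rceil.$$
For small $\varepsilon$, we have $d_0\le d\le N$, and $G$ is admissible with probability at least $0.99$. Run the algorithm on the problem $\mathcal P(G)$ of Lemma 7. Call a pair, consisting of the algorithm's random numbers and a matrix $G$, *successful* if $G$ is admissible and the output is $\varepsilon$-accurate for $\mathcal P(G)$. This has probability at least $0.66$.

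Define
$$P:=I-QQ^T,\qquad\sigma:=\frac1{10K},\qquad G':=G-\sigma P.$$
Since $G'Q=GQ$, the algorithm makes the same evaluations and returns the same function on $\mathcal P(G')$ as on $\mathcal P(G)$.

Condition on the random numbers and on $GQ$. By (G), the remaining compression of $G$ is a GOE matrix of size $K-N$. Its trace is a centred normal variable of variance $2(K-N)/K$, independent of its traceless part. Passing to $G'$ changes only this trace, by $\sigma(K-N)$. The shift is at most $\sigma K/\sqrt2$ standard deviations, so it changes the law by less than $0.03$ in total variation. Hence the pair with $G'$ is successful with probability at least $0.63$.

Both pairs are therefore successful with probability at least $0.29$. Since $0.29>0.1+0.05$, there is an outcome in which both are successful and the conclusions of Lemmas 7 and 8 hold for $G$. Fix such an outcome.

Let $\varphi'$ be the value function of $\mathcal P(G')$. The common output gives $|\varphi'-\varphi|\le2\varepsilon$ on $\Delta$. On the other hand, each objective of $\mathcal P(G')$ equals the corresponding objective of $\mathcal P(G)$ plus $\frac\beta2\|Py\|^2$, where $\beta:=\alpha q\sigma$. For small $\varepsilon$ we have $\beta\le\mu$, and strong convexity yields
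$$\varphi'(\lambda)-\varphi(\lambda)\ge\min_y\Big\{\frac\mu2\|y-y(\lambda)\|^2+\frac\beta2\|Py\|^2\Big\}\ge\frac\beta4\|Py(\lambda)\|^2.$$
Thus every $y(\lambda)$ lies within $\eta:=(8\varepsilon/\beta)^{1/2}$ of $\operatorname{range}Q$. Since $K$ is polynomial in $k$, we have $\log(1/\eta)=k-O(\log k)$.

By (5), Lemma 8 applies to the vectors $y(\lambda^j)$. Together with Lemma 7, it gives
$$d\big(k-O(\log k)\big)-(1+\zeta)\Lambda(d)\le N\Big(\log\frac1q+\zeta\Big).$$
Here $dk\sim k^p/a^\nu$ and $\Lambda(d)\sim(\nu/p)k^p/a^\nu$. Dividing by $k^p$ and passing to the limit, we obtain
$$\frac{1-\zeta\nu}{p\,a^\nu}\le c\Big(\log\frac1q+\zeta\Big).$$
Letting $\zeta\downarrow0$ and $q\uparrow e^{-\gamma}$ gives $c\ge1/(\gamma p\,a^\nu)=c_*$.

*Lower bound for the set.* By Theorem 3, there is an integer $d_\varepsilon=o(\log^p(1/\varepsilon))$ such that, for every problem in $\mathcal Q$, the set $\mathcal E$ lies within $\varepsilon$ of a subspace of dimension $\min(d_\varepsilon,n)$.

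Suppose that an algorithm has returned a finite set $\hat{\mathcal E}$ within Hausdorff distance $\varepsilon$ of $\mathcal E$. From a fixed dense sequence of subspaces of that dimension, take the first subspace $V$ that lies within $3\varepsilon$ of every point of $\hat{\mathcal E}$. Such a subspace exists, finding it needs no evaluations, and every point of $\mathcal E$ is within $4\varepsilon$ of it.

Evaluate at $0$ and at a basis of $V$. This determines $\min_Vf_\lambda$, which differs from $\varphi(\lambda)$ by at most $8L\varepsilon^2$. Hence
$$N_{\rm front}(8L\varepsilon^2)\le N_{\rm set}(\varepsilon)+d_\varepsilon+1.$$
The left-hand side is $(c_*+o(1))\log^p(1/\varepsilon)$. This completes the proof. □

**Remark 1.** For $\kappa\ge2$, the number $\gamma$ has order $\kappa^{-1/2}$. By Lemma 3, $c_*$ then lies between two positive multiples of $\sqrt\kappa(\log\kappa)^{p-1}$, with factors depending only on $p$.

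**Remark 2.** The problems (4) have dimension $O(\log^{2p}(1/\varepsilon))$ and a common linear term. The lower bounds therefore also hold for parametric systems $A_\lambda u=b$ with one right-hand side. The bound for the front holds for the scalar output $\langle b,A_\lambda^{-1}b\rangle$.

## 5. Examples

For $p=2$, the capacity is a classical conformal invariant. Let $\mathbf K(r)$ be the complete elliptic integral of the first kind with modulus $r$, and put
$$\omega(x):=\pi\,\frac{\mathbf K(x^{-1/2})}{\mathbf K\big((1-1/x)^{1/2}\big)}\qquad(x>1).$$

**Example 1.** Consider one interval-valued objective $[f_1,f_2]$. The variable $t=\lambda_2/\lambda_1$ maps $\Delta$ onto $[0,\infty]$. It maps $\Omega$ onto the Riemann sphere with the segment $[-1,-1/\kappa]$ removed.

Thus $\Omega\setminus\Delta$ is a Teichmüller ring. It is conformally equivalent to the annulus $1<|w|<e^{\omega(\kappa)}$ (see, [28], Chapter II). Exhausting this annulus gives $\operatorname{Cap}=2\pi/\omega(\kappa)$. By Theorem 4,
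$$N_{\rm set}(\varepsilon)\sim\frac{\log^2(1/\varepsilon)}{2\gamma\,\omega(\kappa)},\qquad N_{\rm front}(\varepsilon)\sim\frac{\log^2(1/\varepsilon)}{8\gamma\,\omega(\kappa)}.$$
For $\kappa=2$, we get $c_*=1/(4\pi\log(1+\sqrt2))$. As $\kappa\to\infty$, we get $c_*\sim\sqrt\kappa\,\log(16\kappa)/(4\pi^2)$.

Equivalently, the best worst-case error for the set after $N$ evaluations is
$$\exp\Big(-(1+o(1))\sqrt{2\gamma\,\omega(\kappa)N}\Big).$$
So dimension-independent linear convergence, which holds for one real-valued quadratic, is impossible for the solution set of one interval-valued quadratic.

**Example 2.** For two real-valued objectives, the removed segment is $[-\kappa,-1/\kappa]$. The same computation gives $c_*=1/(2\gamma\,\omega(\kappa^2))$. The ratio of the constant in Example 1 to this one tends to $1/2$ as $\kappa\to\infty$. For ill-conditioned problems, the ordering of the endpoints therefore halves the leading cost.

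## 6. Conclusions and Future Research Directions

We have determined the leading term of the worst-case number of gradient evaluations needed for the effective solution set, and for the Pareto front, of strongly convex quadratic IVMOPs and MOPs. The constant is a Monge–Ampère capacity divided by $(2\pi)^{p-1}p!$ and by the HS rate $\gamma$. The HS method with greedy restarts attains it, and randomization does not improve it.

The results have several limitations. They concern quadratic endpoint functions, exact arithmetic and unrestricted dimension; in a fixed dimension $n$, the whole problem is determined by $n+1$ evaluations. They are asymptotic in $\varepsilon$ for fixed $p,\mu,L$, and they do not count the work in Steps 2 and 3 of Algorithm 1. That algorithm also does not decrease all objectives at each step, unlike the method of [6].

Natural next problems are a closed formula for $\operatorname{Cap}$ when $p\ge3$, bounds that are uniform in the number of objectives, and an analogue of Theorem 4 for analytic objectives that are not quadratic.
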